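# The price of predetermined weights: worst-case $\ell_p$ convergence of local iterative methods for large and sparse linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Component averaging (CAV) and its relatives solve a sparse system $Ax=b$ by exchanging data between neighboring equations and unknowns, with weights that do not depend on $b$. We determine the worst-case speed of all such linear local methods. The systems are consistent, have $n$ unknowns and bounded entries, and have boundedly many nonzeros in each row and column. Let $p\ne2$ and $\alpha=|1/2-1/p|$. To reduce the $\ell_p$ norm of the residual to $\varepsilon$ times that of a solution, where $1/n\le\varepsilon<\alpha^2/40$, the best linear method needs $(n^\alpha/\varepsilon)^{1/(1+\alpha)}$ exchange steps, up to a factor $O(\log n)$. In the maximum norm this is $n^{1/3}\varepsilon^{-2/3}$. Thus the Euclidean norm is the only $\ell_p$ norm in which linear methods converge independently of the size of the system. A nonlinear method needs only $O(\varepsilon^{-1}\log n)$ steps, for every $p$. Both upper bounds allow unrestricted local computation, but in the maximum norm an inexpensive iteration with data-dependent component weights already gives an exponential speedup. Data-dependent scalar weights do not remove the polynomial dependence on $n$. The order $n^{1/3}$ already occurs for the seven-point Helmholtz matrix.

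*Keywords:* Component averaging; Iterative techniques; Lower bounds; Maximum norm; Oblique projections; Sparse systems

## 1. Introduction and motivation

Iterative solvers for a large and sparse system $Ax=b$ suit parallel machines because, in one step, an equation communicates only with its own unknowns. Let $a^1,\dots,a^m\in\mathbb R^n$ be the rows of $A$. Censor, Gordon and Gordon [6] considered simultaneous projections with component-dependent weights,

$$x_j^{l+1}=x_j^l+\lambda_l\sum_{i=1}^m w_{ij}\,\frac{b_i-\langle a^i,x^l\rangle}{\|a^i\|_2^2}\,a_j^i. \tag{1.1}$$

Cimmino's method has $w_{ij}=1/m$, and it slows down as the system grows. The CAV algorithm of [6] removes this defect by using the number $s_j$ of nonzeros in column $j$:

$$x^{l+1}=x^l+\lambda_lA^{\mathrm T}D_S(b-Ax^l),\qquad D_S=\operatorname{diag}\Big(1\Big/\sum_j s_j(a_j^i)^2\Big). \tag{1.2}$$

Other weights and block versions are studied in [2,4,5,8].

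In the Euclidean norm the remedy is complete. For bounded entries and bounded row and column counts, $k$ suitably relaxed CAV steps from $x^0=0$ leave a residual of norm $O(\|x^*\|_2/k)$, where $x^*$ is any solution. The size of the system does not appear.

This says little about an individual equation, since an image with bounded pixel values may have Euclidean norm of order $\sqrt n$. We therefore ask whether better weights, or any other local preconditioning, can give size-independent convergence in the maximum norm or in another $\ell_p$ norm.

We show that this is impossible as long as the weights do not depend on $b$, and we find the loss up to logarithmic factors. Throughout,

$$1\le p\le\infty,\qquad \frac1p+\frac1q=1,\qquad \alpha\triangleq\Big|\frac12-\frac1p\Big|.$$

Let $\mathcal A_n$ be the class of matrices with at most $n$ columns, entries in $[-1,1]$, and between one and five nonzeros in every row and column. Table 1 summarizes the results.

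**Table 1.** Worst-case value of $\|b-Ax^k\|_p/\|x^*\|_p$ for consistent systems with $A\in\mathcal A_n$, $p\neq2$ and $k\le n/32$. Constants may depend on $p$.

| Class of $k$-step methods | Error | Theorem |
|---|---|---|
| CAV with the best predetermined relaxation | of order $\min\{1,n^\alpha/k\}$ | 5.2 |
| Arbitrary data-dependent scalar weights | at least of order $\min\{1,n^\alpha/k^{1+\alpha}\}$ | 5.1 |
| Best linear local method | $\min\{1,n^\alpha/k^{1+\alpha}\}$, up to a factor $(\log n)^{1+\alpha}$ | 3.1, 4.1 |
| Best nonlinear local method | $O(k^{-1}\log n)$ | 3.1 |

The third row is the main result. Its lower bound applies to (1.1) with any weights computed from $A$ and $l$. It also applies to momentum with predetermined coefficients, sparse approximate inverses, overlapping block solves of limited radius, and row-action steps performed on mutually disjoint rows. Theorem 4.2 extends it to Krylov acceleration and coarse spaces of limited dimension. It does not cover global solvers such as full multigrid.

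The matching upper bound combines two devices of [6]: componentwise averaging, and projections with respect to singular diagonal matrices. It counts exchange steps and not arithmetic.

Euclidean lower bounds for linear systems are classical [13]; see [7] for recent results on matrix-vector complexity. The $\ell_p$ lower bounds of [9] concern general convex functions given by an oracle. For the maximum norm, Sherman [15] found a nonlinear method that needs $\varepsilon^{-1}$ times a polylogarithmic number of matrix-vector products, given a bound on $\|x^*\|_\infty$. Jambulapati and Tian [10] reduced this to $O(\varepsilon^{-1}\log m)$. Our results show that no linear local method comes close to these rates. Abstract linear problems for which linear algorithms are inferior are known [18], but we know of no such separation for sparse iterative solvers.

The exponent $\alpha/(1+\alpha)$ also appears in an upper bound on the number of least-squares solves needed for $\ell_p$ regression [1], which is a different model. Our proofs borrow three ideas:

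- averaging local solutions over random partitions, used for distributed linear programming in [11];
- using Hadamard matrices to produce badly complemented subspaces of $\ell_p$, due to Sobczyk [16];
- Schwartz's counterexample to spectral synthesis [14].

Section 2 defines local methods and the projections that we use. Section 3 presents the algorithms and their analysis. Section 4 proves the lower bound for linear methods, and Section 5 treats scalar weights and CAV itself. Section 6 deals with the Helmholtz equation.

## 2. Local methods and generalized oblique projections onto blocks

All matrices have nonzero rows and columns. For a matrix, $\|\cdot\|_p$ denotes the operator norm from $\ell_p$ to $\ell_p$. Two unknowns are *neighbors* if they occur in a common equation, and $\operatorname{dist}$ is the resulting graph distance.

**Definition 2.1.** A *method of radius $k$* for $A$ is a map $b\mapsto x(b)$ in which $x_j(b)$ depends on $b_i$ only if equation $i$ contains an unknown at distance less than $k$ from $j$. The map may depend on $A$, $k$ and $p$ in any way. It is *linear* if $x(b)=Mb$ for a matrix $M$. Its *error* is

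$$\operatorname{err}_p\triangleq\sup_{x^*\ne0}\frac{\|Ax^*-A\,x(Ax^*)\|_p}{\|x^*\|_p}.$$

For a linear method, $\operatorname{err}_p=\|A-AMA\|_p$. By induction, $k$ steps of (1.1) from $x^0=0$ form a linear method of radius $k$ whenever the weights and relaxation parameters are independent of $b$.

For a set $\Omega$ of unknowns, let $\partial\Omega$ consist of the members of $\Omega$ that have a neighbor outside $\Omega$. Let $C_\Omega\subseteq\mathbb R^\Omega$ be the solution set of those equations whose unknowns all lie in $\Omega$. A subscript denotes restriction of a vector.

**Definition 2.2.** Let $1\le\nu\le\infty$. The *boundary projection* $y^\Omega$ with exponent $\nu$ is the point of $C_\Omega$ that minimizes $\|y_{\partial\Omega}\|_\nu$. Among several minimizers we take the one of least Euclidean norm.

For $\nu=2$ this is a generalized oblique projection of the origin, with respect to the diagonal matrix having ones on $\partial\Omega$ and zeros elsewhere. It is determined by linear orthogonality conditions, so it is linear in $b$. To define it for all $b$, first project the block's right-hand side orthogonally onto the range of the block's matrix.

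**Lemma 2.1.** *If $b=Ax^*$, then $\|(x^*-y^\Omega)_{\partial\Omega}\|_p\le\gamma\,\|x^*_{\partial\Omega}\|_p$. One may take $\gamma=|\partial\Omega|^\alpha$ when $\nu=2$, and $\gamma=2$ when $\nu=p$.*

**Proof.** We have $x^*_\Omega\in C_\Omega$. For $\nu=p$, use minimality and the triangle inequality.

For $\nu=2$, the vector $y^\Omega_{\partial\Omega}$ is the orthogonal projection of $0$ onto an affine subspace containing $x^*_{\partial\Omega}$. Hence $\|(x^*-y^\Omega)_{\partial\Omega}\|_2\le\|x^*_{\partial\Omega}\|_2$. Passing to $\ell_p$ norms on both sides costs a total factor $|\partial\Omega|^\alpha$. □

## 3. Two component averaging algorithms

### 3.1. Averaging of boundary projections

The weights come from the random partition of Miller, Peng and Xu [12]. We include the short proof of the properties that we need.

**Lemma 3.1.** *Let $A$ have $n$ columns and put $\theta\triangleq8\ln(4n)/k$. There is a random partition of the unknowns into blocks with the following properties, where $B$ is the union of the boundaries of the blocks.*

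1. *Any two unknowns in a block are at distance less than $k$.*
2. *Always $|B|\le2\theta n$.*
3. *For every $j$, $\Pr(j\in B)\le\theta$.*

**Proof.** Give the unknowns $v$ independent exponential variables $\delta_v$ of rate $\theta/4$. Assign $j$ to the $v$ that maximizes the score $\delta_v-\operatorname{dist}(j,v)$. The winning score is nonnegative, so $\operatorname{dist}(j,v)\le\delta_v$. Also,

$$\Pr\big(\max_v\delta_v\ge k/2\big)\le ne^{-\theta k/8}=1/4.$$

For every real $t$ we have $\Pr(\delta_v>t+2)\ge e^{-\theta/2}\Pr(\delta_v>t)$. Condition on the other variables and sum over $v$. This shows that the winner at $j$ leads by more than $2$ with probability at least $e^{-\theta/2}$. In that event all neighbors of $j$ have the same winner, so $\Pr(j\in B)\le\theta/2$. By Markov's inequality, $\Pr(|B|>2\theta n)\le1/4$.

Now condition on the event that $\max_v\delta_v<k/2$ and $|B|\le2\theta n$. It has probability at least $1/2$. □

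Let $G_\Omega$ be the diagonal matrix that vanishes outside $\Omega$ and whose entries on $\Omega$ equal the probability that $\Omega$ is a block. Then $\sum_\Omega G_\Omega=I$, which is the normalization used in [6].

**Algorithm 3.1** (*Averaging of boundary projections*).

*Initialization:* Choose $k$, and choose $\nu=2$ or $\nu=p$.

*Averaging step:* Compute $y^\Omega$ whenever $G_\Omega\ne0$, extend it by zero, and return $x=\sum_\Omega G_\Omega y^\Omega$.

By property 1 this is a method of radius $k$. For $\nu=2$ it is linear and does not depend on $p$.

**Theorem 3.1.** *Let $A$ have $n$ columns, entries in $[-1,1]$, and at most $\Delta$ nonzeros in each row and column. With $\theta=8\ln(4n)/k$, Algorithm 3.1 satisfies*

$$\operatorname{err}_p\le\Delta\,\theta\,(2\theta n)^\alpha\quad(\nu=2),\qquad\quad \operatorname{err}_p\le2\Delta\,\theta\quad(\nu=p).$$

**Proof.** For a random partition, let $y$ be the vector equal to $y^\Omega$ on each block, and put $r=A(x^*-y)$. The residual of the algorithm is $\mathbb Er$.

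If equation $i$ lies inside a block, then $r_i=0$. Otherwise all its unknowns lie in $B$. Thus $\Pr(r_i\ne0)\le\theta$. Since $\|A\|_p\le\Delta$, Lemma 2.1 gives

$$\|r\|_p\le\Delta\|(x^*-y)_B\|_p\le\Delta\gamma\|x_B^*\|_p,$$

with $\gamma=(2\theta n)^\alpha$ or $\gamma=2$, respectively.

For $p=\infty$ it follows that $|\mathbb Er_i|\le\theta\Delta\gamma\|x^*\|_\infty$. For $p<\infty$, Hölder's inequality gives $|\mathbb Er_i|^p\le\theta^{p-1}\mathbb E|r_i|^p$. Therefore

$$\|\mathbb Er\|_p^p\le\theta^{p-1}(\Delta\gamma)^p\,\mathbb E\|x_B^*\|_p^p\le(\theta\Delta\gamma)^p\|x^*\|_p^p.\qquad□$$

### 3.2. An inexpensive iteration with data-dependent weights

In the maximum norm, the advantage of nonlinear methods does not depend on large block solves. The following iteration has the form (1.1), followed by truncation, and uses $O(1)$ operations per nonzero in each step. It combines the SART step [2] with multiplicative row weights. The same column weights occur in the regularizers of [10,15], whose rates are better. We include it because it is entirely local and has a short proof.

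**Algorithm 3.2** (*Self-weighted component averaging*).

*Initialization:* Scale the equations so that $\|a^i\|_1=1$. Choose $R>0$, and set $x^0=0$ and $w_i^0=1$.

*Iterative step:* With $r^l=b-Ax^l$ and $g_j^l=\sum_iw_i^l|a_j^i|$, compute

$$x_j^{l+1}=P_{[-R,R]}\Big(x_j^l+\frac1{g_j^l}\sum_iw_i^lr_i^la_j^i\Big),\qquad w_i^{l+1}=w_i^l\Big(1+\frac{(r_i^l)^2}{8R^2}\Big).$$

**Proposition 3.1.** *If the scaled system has a solution with $\|x^*\|_\infty\le R$, then the mean $\bar x$ of $x^0,\dots,x^{k-1}$ satisfies $\|b-A\bar x\|_\infty\le R\sqrt{10\ln(2m)/k}$.*

**Proof.** Put $F_l=\sum_jg_j^l(x_j^l-x_j^*)^2$ and $\rho_l=\sum_iw_i^l(r_i^l)^2$. By the Cauchy–Schwarz inequality,

$$\sum_j\Big(\sum_iw_i^lr_i^la_j^i\Big)^2\Big/g_j^l\le\rho_l.$$

Expanding the square shows that the update of $x$ lowers $F_l$ by at least $2\rho_l-\rho_l=\rho_l$, and truncation does not raise it.

Since $|x_j^{l+1}-x_j^*|\le2R$, the change of weights raises it by at most $4R^2\sum_i(w_i^{l+1}-w_i^l)=\rho_l/2$. Hence $F_l+4R^2\sum_iw_i^l$ is nonincreasing. Its initial value is at most $5mR^2$, so $w_i^k\le2m$.

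Now $|r_i^l|\le2R$, and $\ln(1+z)\ge4z/5$ on $[0,1/2]$. Thus $\sum_{l<k}(r_i^l)^2\le10R^2\ln(2m)$ for every $i$. The Cauchy–Schwarz inequality completes the proof. □

## 4. The lower bound for linear methods

The hard system is a long cycle of copies of a small system $A_0$. We show that a good linear method yields an approximate projection of small norm onto $\ker A_0$, and then that no such operator exists.

Fix $d\ge1$ and let

$$H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

Define an orthogonal matrix $U$ on $\mathbb R^{2^d}=(\mathbb R^2)^{\otimes d}$ by

$$U(v_1\otimes v_2\otimes\dots\otimes v_d)=v_2\otimes\dots\otimes v_d\otimes Hv_1.$$

Then $U^d=H^{\otimes d}$ and $U^{2d}=I$. For $j\in\mathbb Z_{2d}$, let $|j|$ be the cyclic distance from $j$ to $0$. Up to a permutation of factors, $U^j$ applies $H$ to exactly $|j|$ factors. So every row and column of $U^j$ has $2^{|j|}$ nonzeros, each of modulus $2^{-|j|/2}$.

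**Lemma 4.1.** *For every $2^d\times2^d$ matrix $Z$,*

$$2^{-d}\,|\operatorname{tr}(U^{-j}Z)|\le2^{-\alpha|j|}\|Z\|_p.$$

**Proof.** The trace is the entrywise inner product of $U^j$ and $Z$.

If $p\ge2$, pair corresponding rows. Those of $U^j$ have $\ell_p$ norm $2^{-\alpha|j|}$, and those of $Z$ have $\ell_q$ norm at most $\|Z\|_p$.

If $p\le2$, pair corresponding columns. Those of $U^j$ have $\ell_q$ norm $2^{-\alpha|j|}$, and those of $Z$ have $\ell_p$ norm at most $\|Z\|_p$. □

Let $A_0$ act on vectors $u=(u_l)_{l\in\mathbb Z_{2d}}$, with $u_l\in\mathbb R^{2^d}$, by

$$(A_0u)_l=u_l-Uu_{l-1}.$$

Its kernel consists of the vectors $(U^l\xi)_l$ with $\xi\in\mathbb R^{2^d}$.

**Lemma 4.2.** *Let $p\ne2$. If a matrix $P$ fixes every vector of $\ker A_0$, then*

$$1\le2d\,2^{-\alpha d}\|P\|_p+6\alpha^{-2}\|A_0P\|_p.$$

**Proof.** Split $P$ into blocks $P_{ls}$, where $l,s\in\mathbb Z_{2d}$, and put

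$$\tau_{ls}=2^{-d}\operatorname{tr}(U^{s-l}P_{ls}).$$

The hypothesis gives $\sum_sP_{0s}U^s=I$, so

$$\sum_s\tau_{0s}=1. \tag{4.1}$$

The $(l,s)$ block of $A_0P$ is $P_{ls}-UP_{l-1,s}$. The norm of a block does not exceed that of the whole matrix. Lemma 4.1 therefore yields

$$|\tau_{ls}-\tau_{l-1,s}|\le2^{-\alpha|l-s|}\|A_0P\|_p,\qquad|\tau_{s+d,s}|\le2^{-\alpha d}\|P\|_p.$$

Move $l$ from $0$ to $s+d$ along a shortest arc of $\mathbb Z_{2d}$. Along this arc, $|l-s|$ increases in unit steps from $|s|$ to $d$. Hence

$$|\tau_{0s}|\le2^{-\alpha d}\|P\|_p+\|A_0P\|_p\sum_{j=|s|}^{d-1}2^{-\alpha j}.$$

Sum over $s$ and use (4.1). At most $2j+1$ values of $s$ have $|s|\le j$, and

$$\sum_{j\ge0}(2j+1)2^{-\alpha j}\le\frac2{(1-2^{-\alpha})^2}\le\frac6{\alpha^2},$$

because $1-2^{-\alpha}\ge(2-\sqrt2)\alpha$ for $0\le\alpha\le1/2$. □

Now put $K=k+1$ and $L=4K$. The matrix $A=A(d,k)$ acts on sequences $x=(x_t)_{t\in\mathbb Z_L}$ of vectors in the domain of $A_0$ by

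$$Ax=\big((x_t-x_{t-1})_{t\in\mathbb Z_L},\ (A_0x_t)_{t\in\mathbb Z_L}\big). \tag{4.2}$$

It has $8d2^d(k+1)$ columns, at most three nonzeros in each row, and five in each column. Its entries lie in $[-1,1]$.

**Lemma 4.3.** *If $A(d,k)$ has a linear method of radius $k$ with error $\varepsilon$, then some matrix $P$ fixes every vector of $\ker A_0$ and satisfies*

$$\|P\|_p\le(k+1)\varepsilon,\qquad\|A_0P\|_p\le\varepsilon.$$

**Proof.** Let $M$ be the method and put $Q=I-MA$. Then $\|AQ\|_p=\varepsilon$, and $Q$ fixes $\ker A$. The blocks $Q_{ts}$, where $t,s\in\mathbb Z_L$, vanish when the cyclic distance between $t$ and $s$ exceeds $k$. Define

$$P=\frac1L\sum_{t,s}Q_{ts}.$$

If $v\in\ker A_0$, the constant sequence $(v,\dots,v)$ lies in $\ker A$. Hence $Pv=v$.

For any block matrix $Z=(Z_{ts})$ and any signs $\sigma'_t,\sigma_s$, we have

$$\Big\|\frac1L\sum_{t,s}\sigma_t'Z_{ts}\sigma_s\Big\|_p\le\|Z\|_p. \tag{4.3}$$

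Indeed, the map $v\mapsto(\sigma_sv)_s$ has norm $L^{1/p}$, and the map $(y_t)_t\mapsto L^{-1}\sum_t\sigma'_ty_t$ has norm $L^{-1/p}$.

The second group of rows of $AQ$ has blocks $A_0Q_{ts}$. Applying (4.3) with positive signs gives $\|A_0P\|_p\le\varepsilon$.

The first group of rows has blocks $E_{ts}=Q_{ts}-Q_{t-1,s}$, and $\|E\|_p\le\varepsilon$. These blocks vanish unless $t-s$ has a representative in $[-K,K]$. Using that representative, summation by parts gives

$$-P=\frac1L\sum_{t,s}(t-s)E_{ts}. \tag{4.4}$$

Let $\sigma:\mathbb Z_L\to\{\pm1\}$ equal $1$ on $0,\dots,2K-1$ and $-1$ elsewhere. For $|a|\le2K$,

$$\frac1L\sum_{z\in\mathbb Z_L}\sigma(z+a)\sigma(z)=1-\frac{|a|}K.$$

Taking $a=t-s-K$ shows that, for $|t-s|\le K$,

$$t-s=\frac KL\sum_{z\in\mathbb Z_L}\sigma(t-K+z)\,\sigma(s+z).$$

Substitute this in (4.4) and apply (4.3) for each $z$. We obtain $\|P\|_p\le K\varepsilon$. □

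**Theorem 4.1.** *Let $1\le k\le n/32$. There is a matrix $A\in\mathcal A_n$ such that, for every $p\ne2$, every linear method of radius $k$ for $A$ satisfies*

$$\operatorname{err}_p\ge\varepsilon_0\triangleq\frac1{40}\min\Big\{\alpha^2,\ \frac{n^\alpha}{(k\log_2n)^{1+\alpha}}\Big\}. \tag{4.5}$$

**Proof.** Take $A=A(d,k)$ with the largest $d$ for which $8d2^d(k+1)\le n$. Then $1\le d\le\log_2n$, and maximality gives $2^d>n/(64dk)$. By Lemmas 4.2 and 4.3,

$$1\le\big(2d(k+1)2^{-\alpha d}+6\alpha^{-2}\big)\operatorname{err}_p\le\big(32(dk)^{1+\alpha}n^{-\alpha}+6\alpha^{-2}\big)\operatorname{err}_p.$$

This implies (4.5). □

In particular, if $p\ne2$, no fixed number of linear steps guarantees an error below $\alpha^2/40$ for all sizes.

**Corollary 4.1.** *Let $p\ne2$ and $1/n\le\varepsilon<\alpha^2/40$. Let $k^*$ be the least positive radius at which every $A\in\mathcal A_n$ has a linear method with $\operatorname{err}_p\le\varepsilon$. Then, for absolute constants $c,C>0$,*

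$$\frac c{\log n}\Big(\frac{n^\alpha}\varepsilon\Big)^{1/(1+\alpha)}\le k^*\le C\log n\,\Big(\frac{n^\alpha}\varepsilon\Big)^{1/(1+\alpha)}.$$

**Proof.** Theorem 3.1 gives the upper bound. If $k^*\le n/32$, Theorem 4.1 gives the lower bound. Otherwise it follows from $(n^\alpha/\varepsilon)^{1/(1+\alpha)}\le n$. □

Krylov methods are not linear, since they combine linearly generated vectors with data-dependent coefficients. The next theorem allows arbitrary coefficients, as well as a coarse space $V$.

**Theorem 4.2.** *Let $p\neq 2$, and let $\hat A$ be the direct sum of $(J+2)(\rho+1)$ copies of the matrix of Theorem 4.1. Let $M_1,\dots,M_J$ be linear methods of radius $k$ for $\hat A$, and let $V$ be a subspace of dimension $\rho$. Then there is $x^*\ne0$ such that, with $b=\hat Ax^*$,*

$$\|b-\hat Ax\|_p\ge\varepsilon_0\|x^*\|_p\qquad\text{for all }x\in V+\operatorname{span}\{M_1b,\dots,M_Jb\}.$$

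**Proof.** Different copies are at infinite distance, so each $M_l$ is block diagonal, with blocks $M_l^g$. For copy $g$, let $Y_g\subset\mathbb R^{J+1}$ be the compact set of vectors

$$\big(\langle\psi,Ax\rangle,\langle\psi,AM_1^gAx\rangle,\dots,\langle\psi,AM_J^gAx\rangle\big),\qquad\|x\|_p\le1,\quad\|\psi\|_q\le1.$$

Its support function at $(t_0,\dots,t_J)$ equals $\|t_0A+\sum_lt_lAM_l^gA\|_p$. By Theorem 4.1 this is at least $\varepsilon_0|t_0|$. Hence $(\varepsilon_0,0,\dots,0)\in\operatorname{conv}Y_g$.

Bárány's theorem [3] states that a point lying in the convex hulls of $J+2$ sets in $\mathbb R^{J+1}$ is a convex combination of one point from each set. Apply it to a group of $J+2$ copies, obtaining coefficients $\mu_g$ and pairs $(x_g,\psi_g)$. With the convention $0^0=1$, the vectors $x=(\mu_g^{1/p}x_g)_g$ and $\psi=(\mu_g^{1/q}\psi_g)_g$ satisfy

$$\|x\|_p\le1,\quad\|\psi\|_q\le1,\quad\langle\psi,\hat Ax\rangle=\varepsilon_0,\quad\langle\psi,\hat AM_l\hat Ax\rangle=0\quad(1\le l\le J). \tag{4.6}$$

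Construct such pairs $(x^a,\psi^a)$ on $\rho+1$ disjoint groups. Choose $c\in\mathbb R^{\rho+1}$ with $\|c\|_q=1$ so that $\psi=\sum_ac_a\psi^a$ is orthogonal to $\hat AV$. Choose $c'$ with $\|c'\|_p=\langle c,c'\rangle=1$, and put $x^*=\sum_ac'_ax^a$.

The pair $(x^*,\psi)$ again satisfies (4.6). So $\langle\psi,b-\hat Ax\rangle=\varepsilon_0$ for every admissible $x$, and Hölder's inequality gives the claim. □

For example, $k$ steps of a Krylov method with a preconditioner of bounded radius have $J=k$ and radius $O(k)$. On systems with $N$ unknowns, such a method needs order $N^{1/4}$ steps in the worst case, up to logarithmic factors, to reach a small constant error in the maximum norm.

## 5. Scalar weights and the CAV algorithm

We now let every equation have its own scalar weight, chosen anew at each step with full knowledge of the system.

**Definition 5.1.** Let $D$ be a positive diagonal matrix. We call $x^0=0,x^1,\dots,x^k$ a *scalar-weight sequence with scaling $D$* if each $x^l$ is a linear combination of the vectors $Da^i$, taken over the equations violated by at least one of $x^0,\dots,x^{l-1}$.

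The case $D=I$ contains Cimmino's method, CAV, and conjugate gradients on the normal equations. The case $D=\operatorname{diag}(1/s_j)$ contains scheme (1.9) of [6].

Fix $p\ne2$ and $d,k\ge1$. Consider a tree with layers $V_0,\dots,V_{d+2k}$ of sizes

$$N_l=2^{\max\{d-l,0\}}\quad(p>2),\qquad N_l=2^{\min\{l,d\}}\quad(p<2).$$

Consecutive layers of equal size are joined by a perfect matching. Otherwise they are joined as consecutive levels of a binary tree.

Put $\mu_l=2^{-\alpha l}$ for $l\le d$ and $\mu_l=1/k$ for $l>d$, and let $h_l=(\mu_l/N_l)^{1/2}$. The matrix $T$ has a column for each vertex. It has a row for each edge $uv$, with $u\in V_{l-1}$ and $v\in V_l$, given by

$$(Tx)_{uv}=\min\{h_{l-1},h_l\}\Big(\frac{x_u}{h_{l-1}}-\frac{x_v}{h_l}\Big).$$

Let $x^*$ be the indicator of $V_0$, and let $b=Tx^*$. Below, $c_p$ and $C_p$ denote positive constants depending only on $p$.

**Lemma 5.1.** *Suppose that $D$ is constant on each layer and that the ratio of any two of its diagonal entries is at most $12$. Then every scalar-weight sequence for $Tx=b$ with scaling $D$ satisfies*

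$$\|b-Tx^k\|_p\ge\frac{c_p\|x^*\|_p}{1+2^{-\alpha d}k^{1/2+1/q}}.$$

**Proof.** Rescale $D$ so that $D^{-1}$ has the value $\delta_l\in[1,12]$ on $V_l$. The vector $h$ equal to $h_l$ on $V_l$ lies in $\ker T$, so $\langle D^{-1}h,x^k\rangle=0$. By induction, $x^l$ vanishes outside $V_0\cup\dots\cup V_l$.

Let $e_l$ be the mean of $(x^*-x^k)/h_l$ over $V_l$. Then $e_{d+2k}=0$, and $\sum_l\delta_l\mu_l\le C_p$. Therefore

$$N_0h_0\le\langle D^{-1}h,x^*-x^k\rangle=\sum_l\delta_l\mu_le_l\le C_p\sum_{l\ge1}|e_{l-1}-e_l|. \tag{5.1}$$

Let $r^{(l)}$ be the part of $r=b-Tx^k$ on the edges between $V_{l-1}$ and $V_l$. There are $\max\{N_{l-1},N_l\}$ such edges, and the mean of $r^{(l)}$ is $\min\{h_{l-1},h_l\}(e_{l-1}-e_l)$. With $\eta_l=N_l^{-1/p}/h_l$, this gives

$$|e_{l-1}-e_l|\le(\eta_{l-1}+\eta_l)\|r^{(l)}\|_p.$$

Since $N_0h_0=\eta_0\|x^*\|_p$, inequality (5.1) and Hölder's inequality yield

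$$\eta_0\|x^*\|_p\le2C_p\|\eta\|_q\|r\|_p.$$

For both choices of layer sizes, $\eta_l/\eta_0$ equals $2^{-\alpha l/2}$ when $l\le d$ and $2^{-\alpha d}\sqrt k$ when $l>d$. Hence

$$\|\eta\|_q/\eta_0\le(1-2^{-\alpha/2})^{-1}+2\cdot2^{-\alpha d}k^{1/2+1/q}.\qquad□$$

**Theorem 5.1.** *Let $p\ne2$ and $1\le k\le n/32$. There are $A\in\mathcal A_n$ and $x^*\ne0$ such that every scalar-weight sequence for $b=Ax^*$, with $D=I$ or $D=\operatorname{diag}(1/s_j)$, satisfies*

$$\frac{\|b-Ax^k\|_p}{\|x^*\|_p}\ge\begin{cases}c_p\min\{1,\ n^\alpha/k^{1+\alpha}\},&p>2,\\ c_p\min\{1,\ n^\alpha/k\},&p<2.\end{cases}$$

**Proof.** Take $A=T$. Both scalings satisfy the hypothesis of Lemma 5.1.

For $p>2$, choose $n/8<2^d\le n/4$, and note that $1/2+1/q=1+\alpha$. For $p<2$, choose $n/(8k)<2^d\le n/(4k)$, and note that $1/2+1/q=1-\alpha$. In each case $T\in\mathcal A_n$, and the lemma gives the stated bound. □

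**Theorem 5.2.** *Let $p\ne2$ and $1\le k\le n/32$. Consider $k$ steps of CAV from $x^0=0$, with the best real relaxation parameters that do not depend on $b$. The worst error over $\mathcal A_n$ lies between $c_p\min\{1,n^\alpha/k\}$ and $C_p\min\{1,n^\alpha/k\}$.*

**Proof.** The map from $x^*$ to the residual is $A\pi(A^{\mathrm T}D_SA)$, where $\pi(z)=\prod_{l<k}(1-\lambda_lz)$.

For the upper bound, the Cauchy–Schwarz inequality gives

$$(D_S)_{ii}\langle a^i,x\rangle^2\le\sum_{j:\,a_j^i\ne0}x_j^2/s_j.$$

Thus $\|D_S^{1/2}A\|_2\le1$. Also $(D_S)_{ii}\ge1/25$. Make the classical choice of $\pi$ for which $(2k+1)\sigma\pi(\sigma^2)$ is, up to sign, the Chebyshev polynomial of degree $2k+1$. Then

$$\|A\pi(A^{\mathrm T}D_SA)\|_2\le5/(2k+1). \tag{5.2}$$

Since $m\le5n$, comparison of norms gives $\operatorname{err}_p\le5(5n)^\alpha/(2k+1)$. The choice $\lambda_l=0$ gives $\operatorname{err}_p\le5$.

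For $p<2$ the lower bound follows from Theorem 5.1. For $p>2$, let $T$ be the matrix of that theorem for the exponent $q<2$, and put $A=T^{\mathrm T}$. By transposition,

$$\|A\pi(A^{\mathrm T}D_SA)\|_p=\|\pi(TD_ST^{\mathrm T})T\|_q.$$

The operator on the right maps $x^*$ to the residual of a scalar-weight sequence for $T$ with scaling $D_S$.

The diagonal entries of $D_S^{-1}$ are twice the squared Euclidean norms of the columns of $T$. These squared norms are constant on layers. They lie in $[1/4,3]$, because $h_l^2/h_{l-1}^2=2^{-1-\alpha}$ for $l\le d$, while $h_l=h_{l-1}$ for $l\ge d+2$. So Lemma 5.1 applies with exponent $q$ and gives the lower bound. □

## 6. An example from wave propagation

The matrices above were built for the purpose. The order $n^{1/3}$ also occurs for a standard matrix. For $0<\kappa^2<6$, the seven-point Helmholtz operator is

$$(Ax)(v)=(6-\kappa^2)x(v)-\sum_{i=1}^3\big(x(v+e_i)+x(v-e_i)\big).$$

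We use it both on $\mathbb Z^3$ and on the periodic grid $\mathbb Z_L^3$, which has $n=L^3$ points. The following lemma is a lattice form of Schwartz's example [14].

**Lemma 6.1.** *There is a bounded function $u$ on $\mathbb Z^3$ with $A^2u=0$ and $(Au)(0)\ne0$.*

**Proof.** The symbol $6-\kappa^2-2\sum_i\cos\omega_i$ vanishes at $(\omega_0,\omega_0,\omega_0)$ for some $\omega_0\in(0,\pi/2)$. Its gradient there is nonzero and its Hessian is positive definite. So its zero set is locally a smooth surface of nonzero Gaussian curvature.

Let $\mu$ be a nonzero measure on this surface with a smooth nonnegative density supported close to that point. The Fourier transform of such a measure is $O(1/|v|)$ [17, Chapter VIII, Section 3]. Hence

$$f(v)=\int\sin\langle v,\omega\rangle\,d\mu(\omega)$$

satisfies $Af=0$, and $u(v)=v_1f(v)$ is bounded.

Direct calculation gives $(Au)(v)=f(v-e_1)-f(v+e_1)$. Thus $A^2u=0$ and $(Au)(0)=-2\int\sin\omega_1\,d\mu\ne0$. □

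**Theorem 6.1.** *For $0<\kappa^2<6$ there is $c(\kappa)>0$ with the following property. If $L\ge4k+3$, every linear method of radius $k$ for the Helmholtz matrix on $\mathbb Z_L^3$ has $\operatorname{err}_\infty\ge c(\kappa)$ and $\operatorname{err}_1\ge c(\kappa)$.*

**Proof.** Averaging $M$ over the translations of the grid preserves its radius and does not increase its error. We may therefore assume that $M$ is a convolution. Its kernel is supported within grid distance $2k-1$ of the origin.

Then $A-AMA=A-MA^2$ is a convolution supported within distance $2k+1$. Since $L\ge4k+3$, we may regard it as a convolution on $\mathbb Z^3$. Both errors equal the $\ell_1$ norm of its kernel. It maps $u$ to $Au$, so this norm is at least

$$c(\kappa)\triangleq|(Au)(0)|/\|u\|_\infty.\qquad□$$

Truncation to $[-R,R]$ does not rescue CAV on this example. Let $x^*=u$ on the cube $[-2k-1,2k+1]^3$ and $x^*=0$ elsewhere. Then $A^{\mathrm T}b=A^2x^*$ vanishes within distance $2k-1$ of the origin, and $D_S$ is a multiple of $I$. By induction, $x^l$ vanishes within distance $2(k-l)+1$, with or without truncation. So after $k$ steps the residual at the origin is still $(Au)(0)$.

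On the same system, Algorithm 3.2 with $R=\|u\|_\infty$ reaches any fixed accuracy in $O(\log n)$ steps.

## 7. Conclusions

Sparsity-related weights make the Euclidean convergence of simultaneous projections independent of the size of the system. For linear local methods, this holds in no other $\ell_p$ norm. To reach a small fixed error in the maximum norm, in the worst case over systems with bounded entries and bounded row and column counts:

- CAV with predetermined relaxation needs order $n^{1/2}$ steps;
- the best linear method needs $n^{1/3}$ steps, up to a logarithmic factor;
- data-dependent component weights need $O(\log n)$ steps, given a bound on $\|x^*\|_\infty$.

Within the family (1.1), the polynomial dependence on $n$ persists if the weights ignore the data, and also if they ignore the component.

These are worst-case statements. If $x^*$ has independent, symmetric components bounded by one, then (5.2) and Hoeffding's inequality give CAV a maximum-norm residual of $O(\sqrt{\log n}/k)$ with high probability.

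Two questions remain. One is whether the optimal linear rate can be attained with a bounded number of operations per nonzero in each step. The other is the exact power of $\log n$ in Corollary 4.1.

## References

[1] D. Adil, R. Kyng, R. Peng, S. Sachdeva, Iterative refinement for $\ell_p$-norm regression, in: Proc. 30th ACM-SIAM Symposium on Discrete Algorithms, 2019, pp. 1405–1424.

[2] A.H. Andersen, A.C. Kak, Simultaneous algebraic reconstruction technique (SART): a superior implementation of the ART algorithm, Ultrasonic Imaging 6 (1984) 81–94.

[3] I. Bárány, A generalization of Carathéodory's theorem, Discrete Math. 40 (1982) 141–152.

[4] Y. Censor, T. Elfving, Block-iterative algorithms with diagonally scaled oblique projections for the linear feasibility problem, SIAM J. Matrix Anal. Appl. 24 (2002) 40–58.

[5] Y. Censor, T. Elfving, G.T. Herman, T. Nikazad, On diagonally relaxed orthogonal projection methods, SIAM J. Sci. Comput. 30 (2008) 473–504.

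[6] Y. Censor, D. Gordon, R. Gordon, Component averaging: an efficient iterative parallel algorithm for large and sparse unstructured problems, Parallel Comput. 27 (2001) 777–808.

[7] M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[8] D. Gordon, R. Gordon, Component-averaged row projections: a robust, block-parallel scheme for sparse linear systems, SIAM J. Sci. Comput. 27 (2005) 1092–1117.

[9] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015) 1–14.

[10] A. Jambulapati, K. Tian, Revisiting area convexity: faster box-simplex games and spectrahedral generalizations, arXiv:2303.15627, 2023.

[11] F. Kuhn, T. Moscibroda, R. Wattenhofer, The price of being near-sighted, in: Proc. 17th ACM-SIAM Symposium on Discrete Algorithms, 2006, pp. 980–989.

[12] G.L. Miller, R. Peng, S.C. Xu, Parallel graph decompositions using random shifts, in: Proc. 25th ACM Symposium on Parallelism in Algorithms and Architectures, 2013, pp. 196–203.

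[13] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

[14] L. Schwartz, Sur une propriété de synthèse spectrale dans les groupes non compacts, C. R. Acad. Sci. Paris 227 (1948) 424–426.

[15] J. Sherman, Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow, in: Proc. 49th ACM Symposium on Theory of Computing, 2017, pp. 452–460.

[16] A. Sobczyk, Projections in Minkowski and Banach spaces, Duke Math. J. 8 (1941) 78–106.

[17] E.M. Stein, Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals, Princeton University Press, Princeton, NJ, 1993.

[18] A.G. Werschulz, H. Woźniakowski, Are linear algorithms always good for linear problems?, Aequationes Math. 31 (1986) 202–212.
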